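# On the geometric control condition for the wave equation in non-cylindrical domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the geometric control condition implies controllability of the free Dirichlet wave equation when the domain and the control region are carried by a smooth motion slower than the waves. In every dimension $n\ge2$ it does not. We construct a moving domain in which every ray meets the control region, although a nonzero smooth wave vanishes there. Approximate controllability then fails, for distributed and for boundary controls. We also prove that the condition does imply exact distributed controllability when $n=1$, and in any dimension when the space-time domain is convex along horizontal and light-like segments.

## 1. Introduction and preliminaries

Let $\Omega_0\subset\mathbb R^n$ be a smooth bounded connected open set. Let $\Phi_t:\overline\Omega_0\to\mathbb R^n$, $t\in\mathbb R$, be a smooth family of embeddings with $\Phi_0=\mathrm{id}$ and $|\partial_t\Phi_t|<1$. Given $T>0$ and a relatively open set $\omega_0\subset\overline\Omega_0$, put $\Omega_t=\Phi_t(\Omega_0)$ and
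$$Q=\{(t,x):x\in\Omega_t\},\qquad \Sigma=\partial Q,\qquad \omega=\{(t,\Phi_t(x)):0\le t\le T,\ x\in\omega_0\}.$$
With $\Box=\partial_t^2-\Delta$, we study the distributed control system
$$\Box y=\mathbf 1_\omega f\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma, \tag{1}$$
with states in $H^1_0\times L^2$, and the boundary control system
$$\Box y=0\ \text{ in }Q,\qquad y=\mathbf 1_{\omega\cap\Sigma}\,g\ \text{ on }\Sigma, \tag{2}$$
with states in $L^2\times H^{-1}$. The controls are square integrable.

In a cylinder, exact controllability holds if every ray of geometric optics meets the control region, non-diffractively in the case of (2). This is the geometric control condition (GCC) of Bardos, Lebeau and Rauch [2]. Moving control regions in a fixed domain were treated in [4] for $n=1$ and in [11] for all $n$. The proofs in [2, 11] remove a finite-dimensional space of invisible solutions by using the invariance of the equation under time translations. Bardos, Lebeau and Rauch leave the existence of such solutions for time-dependent problems as a separate question [2, p. 1029].

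For moving intervals, boundary controllability from one endpoint holds exactly from the time given by the rays; see Haak and Hoang [7], Shao [18] and Mokhtari [14]. The last paper raises the corresponding problem for (1), with a moving control interval. In higher dimensions, Bardos and Chen [1] treated expanding domains, and Shao [18] and Jena [10] treated general ones with control regions dictated by a Carleman weight. These results do not decide whether the GCC suffices.

Recently, Liao, Lü, Zhang and Zheng [12] and Filippas, Laurent and Léautaud [6] constructed invisible solutions under the GCC for $\Box+V(t,x)$ in a cylinder. Their potentials destroy local unique continuation across a timelike surface. That mechanism is unavailable for (1) and (2), where Holmgren's theorem applies at every interior point.

We show that the GCC is nevertheless insufficient when $n\ge2$. We build a symmetric tube, divided by barriers that no ray can cross. After a long time, a wave starting on the left has almost entirely tunnelled to the right. A small vibration of the wall makes the transfer exact. One part of the control region retreats ahead of the wave and another follows it, and together they catch every ray. Under a convexity assumption, which is automatic for $n=1$, we prove that the GCC does suffice for (1).

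We use the following notation.

- A *wave* is a real solution of $\Box u=0$ vanishing on the wall $\Sigma$. It is *invisible* if it is smooth and vanishes in $\omega$.
- $u[t]=(u(t),\partial_tu(t))$, and $\nu$ is the outer unit normal of $\Omega_t$.
- Smooth means smooth up to the wall.

Well-posedness and regularity for the mixed problem, and finite speed of propagation, are used freely.

A *ray* is a Lipschitz curve $x(t)\in\overline\Omega_t$ with $|\dot x|=1$ a.e. such that
$$\frac{d}{dt}\,(E,E\dot x)=-(\mathsf v,\nu)\,\mu. \tag{3}$$
Here $\log E$ has locally bounded variation, $\mathsf v$ is the normal speed of the wall, and $\mu\ge0$ is a measure carried by the times of contact with the wall. For a wall at rest, (3) reduces to $\ddot x=-\nu\mu$. The ray is *deflected* at $(t,x(t))$ if $t\in\operatorname{supp}\mu$.

These curves are the projections of the generalized bicharacteristics of Melrose and Sjöstrand: $\mu$ has an atom at a transversal reflection and a density along a gliding arc. We assume nothing about orders of contact. Two facts are needed.

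**(R1)** Every ray extends to all times [9, §24.3]. If a sequence of moving domains converges smoothly, any sequence of their rays has a subsequence converging locally uniformly to a ray of the limit.

For the second assertion, normalize $E$ at one time. Take the Minkowski product of (3) with a timelike field tangent to $\Sigma$. This eliminates $\mu$, and Gronwall's lemma bounds $E^{\pm1}$. The product with a smooth extension of $(\mathsf v,\nu)$ then bounds the mass of $\mu$. Helly's theorem allows passage to the limit.

**(R2)** Suppose $\Box v=f$ and $v|_\Sigma=0$. Through each point of $WF_b(v)\setminus WF_b(f)$ passes a generalized bicharacteristic that stays in $WF_b(v)$, in both directions, until it meets $WF_b(f)$; see [13] and [9, Theorem 24.5.3].

This statement is local. It applies to extendible distributions $v$ with $f$ in the class $\mathcal N$ of [9, §18.3]. That class contains the smooth functions and these solutions $v$, and differential operators act on it without enlarging $WF_b$. An empty $WF_b$ means smoothness.

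## 2. Main results

We say that $\omega$ satisfies the GCC if every ray meets it at a time in $(0,T)$. We first record a version of the reduction in [2] that also provides smooth controls.

**Proposition 1.** *Let $\omega$ be any relatively open subset of $\overline Q\cap\{0\le t\le T\}$ satisfying the GCC. Then the invisible waves form a finite-dimensional space.*

*If this space is zero, there are a compact set $\mathcal K\subset\omega\cap\{0<t<T\}$ and a bounded linear map assigning to each $Y\in H_0^1(\Omega_T)\times L^2(\Omega_T)$ a control $f\in L^2$, supported in $\mathcal K$, which steers (1) from $0$ to $Y$. On Cauchy data of smooth waves, this map is continuous from $C^\infty$ to $C^\infty$.*

### 2.1. Non-controllability result

**Theorem 2.** *Let $n\ge2$. There exist $\Omega_0$, $\Phi$, $\omega_0$ and $T$ as in Section 1, with $\overline\Omega_0$ diffeomorphic to a closed ball, such that:*

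1. *every ray is deflected at a point of $\omega\cap\Sigma$ with $0<t<T$;*
2. *there is a nonzero invisible wave.*

*Consequently, neither (1) nor (2) is approximately controllable in time $T$.*

*Moreover, given $k\in\mathbb N$ and $\varepsilon>0$, the wall can be taken at rest except for a normal displacement of $C^k$ norm less than $\varepsilon$. The duration of this displacement and the piece of wall supporting it do not depend on $k$ or $\varepsilon$. The time $T$ and the rest of the domain do.*

A deflection point is a limit of transversal reflections or of strictly gliding points. Thus assertion 1 gives the GCC for (2) in its usual non-diffractive form, as well as the GCC for (1).

**Remark 3.** In the coordinates given by $\Phi$, both the domain and the control region are fixed. The theorem therefore also shows that the GCC is insufficient, in a cylinder with a fixed control region, for the wave operator of a flat time-dependent Lorentzian metric.

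### 2.2. Controllability result

Call a segment *horizontal* if $t$ is constant on it, and *light-like* if $|\dot x|=1$ on it. Consider the assumption

**(C)** every horizontal or light-like segment with endpoints in $Q\cap\{0\le t\le T\}$ lies in $Q$.

**Theorem 4.** *Let $n\ge1$, and let $Q$ and $\omega$ be as in Section 1. If (C) and the GCC hold, then (1) is exactly controllable in time $T$.*

**Example 5 (Moving intervals).** For $n=1$, (C) always holds. Let $\alpha<\gamma_1<\gamma_2<\beta$ be smooth functions whose derivatives have supremum norm less than $1$. Take $\Omega_t=(\alpha(t),\beta(t))$, with control interval $(\gamma_1(t),\gamma_2(t))$. Write $z^\pm(t)=t\pm z(t)$. Following the two rays that leave the control interval at time $0$, we find that (1) is exactly controllable for
$$T>\max\Big\{(\gamma_1^-)^{-1}\circ\alpha^-\circ(\alpha^+)^{-1}(\gamma_1(0)),\ \ (\gamma_2^+)^{-1}\circ\beta^+\circ(\beta^-)^{-1}(-\gamma_2(0))\Big\}.$$
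This settles the problem of [14, §5] for smooth curves.

**Example 6 (Convex bodies).** Assumption (C) holds if $Q=\{\rho<0\}$ with $\rho$ convex along horizontal and light-like lines. This covers $C^2$-small motions of a uniformly convex body, and balls $|x|<R(t)$ with $|R'|<1$ and $(R^2)''\le2$.

## 3. Construction of the invisible wave

In this section $n\ge2$, and we write $x=(\hat x,x_n)=(x_1,x')$.

### 3.1. A tube that rays cannot cross

We adapt Penrose's unilluminable room; see [16]. Start from
$$M=\Big\{\tfrac12|\hat x|^2+x_n^2<1,\quad x_n>-\tfrac12(|\hat x|^2-1)^2\Big\}$$
and round its edge, which lies in $\{x_n<0\}$. The floor touches the plane $x_n=0$ along the focal ring $|\hat x|=1$. It divides $\overline M\cap\{x_n<0\}$ into an inner pocket, where $|\hat x|<1$, and an outer pocket.

Attach one pipe smoothly to each pocket. Choose the pipes with disjoint closures in $\{x_n<0\}$, so that far away they form the two ends of one circular cylinder parallel to the $x_1$-axis. We call the result a *gate*. It is diffeomorphic to that cylinder.

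**Lemma 7.** *In a gate at rest, no ray passes from one pipe to the other.*

*Proof.* First suppose that a ray is on the focal ring at time $t_0$. Near the ring $\nu_n<0$, so $x_n(t)$ is convex near $t_0$. Since $x_n(t_0)=0$ and $x_n(t)\ge-C(t-t_0)^2$, we get $x_n\ge0$ near $t_0$.

Next put $\xi=\dot x$ and
$$I=|\xi_n\hat x-x_n\hat\xi|^2-\xi_n^2=B_x(\xi,\xi),$$
where $B_x$ is a symmetric bilinear form. This quantity is constant along straight lines. The chain rule for functions of bounded variation gives $dI=-2B_x(\bar\xi,\nu)\mu$, where $\bar\xi$ is the mean of the two one-sided velocities. Also $\bar\xi\cdot\nu=0$ $\mu$-a.e., because $|\xi|=1$.

On the spheroid, whose normal is $N=(\hat x/2,x_n)$, direct computation gives $B_x(\tau,N)=-x_n^2\,\tau\cdot N$. On the focal ring, $B_x=0$. Hence $I$ is constant on any open time interval on which $x_n\ge0$.

By time reversal, it suffices to consider a ray going from the inner side to the outer side. Let $t_2$ be its first entry time into the outer pocket, and $t_1$ its last exit time from the inner pocket before $t_2$. Then $x_n\ge0$ on $[t_1,t_2]$, with equality at both ends. By the first paragraph, neither endpoint is on the ring.

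At $t_1$ the ray therefore crosses the plane at an interior point, with $|\hat x|<1$ and $\xi_n>0$. At $t_2$ we have $|\hat x|>1$. On the plane, $I=\xi_n^2(|\hat x|^2-1)$. So $I(t_1+)<0\le I(t_2-)$, a contradiction. ∎

Shrink the gate, and insert two copies in disjoint slabs of the part $0<x_1<1$ of a cylinder $\{|x'|<r\}$, with $r\le1/100$. Insert their mirror images in $-1<x_1<0$. These four gates form a *barrier*.

Let $L$ be a large number, to be fixed in Section 4.2. Define the tube $\Omega$ as follows.

- Insert three barriers in the cylinder, centred at $x_1=-L,0,L$.
- Between the barriers, replace the axis by $x'=2r\varsigma(x_1)e_2$. Here $\varsigma$ is even, supported in $1<|x_1|<L-1$, equal to $\cos x_1$ for $2\le|x_1|\le L-2$, and $|\varsigma'|\le3$.
- Close the ends, in $L+2\le|x_1|\le L+3$, by mirror-image convex caps of revolution with tips $q_\pm=\pm(L+3)e_1$.

The tube is symmetric under $x_1\mapsto-x_1$. Near its wall we use coordinates $(y,s)$, where $y\in\partial\Omega$ and $s$ is the signed distance, positive outside. For small $h(t,y)$, let $Q[h]$ be the moving domain with wall $s=h(t,y)$.

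**Lemma 8.** *Fix $T_0$. If $h$ is supported in $0\le t\le T_0$ and is small enough in $C^\infty$, then no ray of $Q[h]$ crosses a barrier, however long it travels.*

*Proof.* A crossing contains four gate crossings, in disjoint time intervals. At most two of these intervals contain $0$ or $T_0$. By Lemma 7, the others lie in $[0,T_0]$. If this happened along a sequence $h\to0$, then (R1) would give a ray crossing a gate at rest. ∎

Both lemmas are unaffected by changes to the caps.

### 3.2. Independent frequencies

Let $\lambda_1^2\le\lambda_2^2\le\cdots$ be the Dirichlet eigenvalues of $\Omega$, with $\lambda_j>0$ and orthonormal eigenfunctions $\varphi_j$. Fix a small open patch $\mathcal O$ of the right cap, away from the tip, on which $\nu_1>0$. We use the standard perturbation theory of [8]. Analytic continuation along paths of domains is used for a similar purpose in [15].

**Lemma 9.** *After an arbitrarily small symmetric deformation of $\mathcal O$ and its mirror image, the $\lambda_j$ are linearly independent over $\mathbb Q$.*

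*Proof.* By Baire's theorem, it suffices to show that $\Lambda=\sum_{j\le N}m_j\lambda_j$ cannot vanish on an open set of such deformations unless $m=0$. Suppose that it vanishes on one.

We may assume that the first $N+1$ eigenvalues are simple. Indeed, a multiple eigenvalue has two orthonormal eigenfunctions $\varphi,\psi$, each even or odd. If no deformation splits it, Hadamard's formula gives $(\partial_\nu\varphi)^2=(\partial_\nu\psi)^2$ on $\mathcal O$. Then $\varphi+\psi$ or $\varphi-\psi$ has zero Cauchy data on an open set, which is impossible.

Choose $q\in\mathcal O$ with $\partial_\nu\varphi_j(q)\ne0$ for all $j\le N$. Attach at $q$, along the normal, a half-infinite cylindrical finger of radius $\rho$, with the junction smoothed at scale $\rho$. Attach its mirror image too, and call the result $\Omega_\infty$.

As $\rho\to0$, Poincaré's inequality in the fingers shows that the first $N+1$ eigenvalues of $\Omega_\infty$ tend to those of $\Omega$. The first $N$ eigenfunctions converge smoothly on $\overline\Omega$ away from the two junctions.

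Fix a small ball $B$ about $q$, and then take $\rho$ small. Each of these $N$ eigenfunctions has one sign on $\Omega\cap\partial B$. The Dirichlet spectrum of the region cut off by this surface, which contains the finger, lies above $\lambda_N^2$. By the maximum principle, each eigenfunction has one sign in the finger. Its coefficient on the first transverse mode is therefore nonzero. So, along the wall of the finger at distance $z\to\infty$,
$$\partial_\nu\varphi_j\sim c_j\exp\big(-z\sqrt{\kappa-\lambda_j^2}\big),\qquad c_j\ne0, \tag{4}$$
where $\kappa$ is the first transverse eigenvalue.

Now grow fingers of finite length by a symmetric isotopy, through domains between $\Omega$ and $\Omega_\infty$. By domain monotonicity, the first $N$ eigenvalues stay simple. Hence $\Lambda$ is analytic in the displacement of the deformed patch near every domain of this path. By analytic continuation it vanishes near each of them. Hadamard's formula gives
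$$\sum_{j\le N}\frac{m_j}{\lambda_j}(\partial_\nu\varphi_j)^2=0$$
on the wall of the finger. Letting the length tend to infinity gives the same identity for $\Omega_\infty$. The exponents in (4) are distinct, so $m=0$. ∎

From now on $\Omega$ has this property. Its eigenvalues are then simple, and each $\varphi_j$ is even or odd.

### 3.3. A reference wave

No $\varphi_j$ vanishes on an open set. By Baire's theorem there is $\phi\in C_c^\infty(\Omega\cap\{x_1<4-L\})$ with $a_j=\langle\phi,\varphi_j\rangle\ne0$ for all $j$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ put
$$u_\theta=\sum_ja_j\cos(\lambda_jt+\theta_j)\varphi_j .$$
These waves are bounded in $C^\infty$, uniformly in $\theta$. To first order, moving the wall affects $u_\theta$ only where $\partial_\nu u_\theta\neq0$. We therefore need that set to catch all rays. The first step is a form of the glancing analysis of [13].

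**Lemma 10.** *Suppose that the deflection times of a ray of $Q[0]$ accumulate at $t_0$ from one side. On that side, the ray agrees to infinite order at $t_0$ with a unit-speed geodesic of $\partial\Omega$.*

*Proof.* Take $t_0=0$ and $t>0$. Let $d$ be the distance to the wall, and let $z$ denote the tangential position and momentum. With smooth $H$ and $\kappa$, the equations are
$$\dot z=H(d,z),\qquad \ddot d=\kappa(d,z)+\mu,\qquad \tfrac{d}{dt}\dot d^{\,2}=2\kappa\dot d,$$
and $d(0)=\dot d(0+)=0$. Let $z_0$ be the geodesic solving $\dot z_0=H(0,z_0)$, $z_0(0)=z(0)$, and put $e(t)=\kappa(0,z_0(t))$. Then
$$|z-z_0|\le C\int_0^td,\qquad |\dot d|\le\int_0^t|\kappa|.$$
By Gronwall's lemma, $e=O(t^k)$ implies $\dot d=O(t^{k+1})$. This proves the lemma if $e$ is flat at $0$.

Otherwise $e\sim ct^k$ with $c\ne0$. Along the ray, $\kappa=e+O(t^{k+2})$ and $\dot\kappa=\dot e+O(t^{k+1})$. If $c>0$, then $d>0$ for small $t>0$, contrary to the assumption. If $c<0$, then $W=\frac12\dot d^{\,2}-\kappa d$ is nonnegative and
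$$\dot W=-\dot\kappa d\le(k/t+C)W,\qquad W=O(t^{2k+2}).$$
Thus $t^{-k}e^{-Ct}W$ is nonincreasing and tends to $0$ as $t\downarrow0$. Hence $W=0$, so $d=0$ and $z=z_0$. ∎

**Lemma 11.** *There exist $\theta$ and a smooth function $b\ge0$ on $\mathbb R\times\partial\Omega$, compactly supported in*
$$\Gamma_\theta=\{t>0,\ y\ne q_\pm,\ \partial_\nu u_\theta\ne0\},$$
*such that every ray of $Q[0]$ is deflected at a point where $b>0$.*

*Proof.* Take the $\theta_j$ independent and uniformly distributed. We first show that almost surely every ray is deflected in $\Gamma_\theta$.

*Step 1: a probability estimate.* Let $\ell^\rho$ be a list of $8n$ linear forms on smooth waves, each given by a differential operator evaluated at a point. Suppose that they depend smoothly on a parameter $\rho$ in a manifold of dimension at most $2n-1$. We claim that almost surely $\ell^\rho(u_\theta)\ne0$ for every $\rho$ at which the forms are independent.

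Fix such a $\rho$. The subspaces
$$P_j=\operatorname{span}\{\ell^\rho(\varphi_j\cos\lambda_jt),\ \ell^\rho(\varphi_j\sin\lambda_jt)\}$$
span $\mathbb R^{8n}$ and have dimension at most two. We can thus choose $j_1,\dots,j_{4n}$ and linear forms $\pi_i$ that vanish on $P_{j_1},\dots,P_{j_{i-1}}$ but not on $P_{j_i}$.

The condition $|\pi_i\ell^\rho(u_\theta)|\le\epsilon$ does not involve $\theta_{j_1},\dots,\theta_{j_{i-1}}$. With the other phases fixed, it confines $\theta_{j_i}$ to a set of measure $O(\sqrt\epsilon)$. Integrating successively in $\theta_{j_1},\theta_{j_2},\dots$ gives
$$\mathbb P(|\ell^\rho(u_\theta)|\le\epsilon)\le C(\rho)\epsilon^{2n}.$$
Split the parameters into countably many sets, each relatively compact in a chart and with $C(\rho)$ bounded. Each has an $\epsilon$-net of $O(\epsilon^{1-2n})$ points. Since $\ell^\rho(u_\theta)$ is Lipschitz in $\rho$ there, uniformly in $\theta$, the outer probability of a zero in that set is $O(\epsilon)$. The claim follows.

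*Step 2: jets.* At a given point of the wall, the Taylor series of $\partial_\nu u$ along the wall can be prescribed arbitrarily among smooth waves $u$. Indeed, the wall is noncharacteristic, so Borel's lemma gives a smooth $v$ with $v=0$ and $\partial_\nu v$ prescribed on the wall, and with $\Box v$ flat there. At the given time, the Cauchy data of $v$ satisfy all compatibility conditions. The wave with these data has the same Taylor series as $v$ at the point.

In particular, for each $y\in\partial\Omega$, infinitely many $\partial_\nu\varphi_j(y)$ are nonzero.

*Step 3: accumulating deflections.* Suppose that a ray is not deflected in $\Gamma_\theta$ and that its deflection times accumulate at $t_0>0$. By Lemma 10, $\partial_\nu u_\theta(t,y(t))$ is flat at $t_0$ for some unit-speed boundary geodesic $y$. Its first $8n$ Taylor coefficients are independent forms, by Step 2. They depend on the $2n-2$ parameters $(t_0,y(t_0),\dot y(t_0))$. By Step 1, almost surely there is no such ray.

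*Step 4: isolated deflections.* Every other ray is, for $t>0$, a broken line with transversal reflections. Let $(t_k,y_k)$ be its reflections away from $q_\pm$, after time $1$. The gaps $t_{k+1}-t_k$ are bounded, because consecutive reflection points are distinct and no ray joins the two tips. We claim that the forms $u\mapsto\partial_\nu u(t_k,y_k)$ span an infinite-dimensional space.

Suppose that the dimension is $m<\infty$. By Step 2 and compactness, there are $J$ and $c>0$ such that each $y$ has at least $m+2$ indices $j\le J$ with $|\partial_\nu\varphi_j(y)|\ge c$. The bounded vectors
$$v_k=\big(e^{i\lambda_jt_k}\partial_\nu\varphi_j(y_k)\big)_{j\le J}$$
lie in a real subspace of dimension at most $m$. For each $k$, at least $m+2$ coordinates satisfy $|v_{kj}|\ge c$ and $e^{i\lambda_jt_k}=\pm v_{kj}/|v_{kj}|$.

Thus the points $(e^{i\lambda_jt_k})_{j\le J}$ lie in finitely many Lipschitz images of compact subsets of $\mathbb R^{J-2}$. Since the gaps are bounded, a half-orbit of $t\mapsto(e^{i\lambda_jt})_{j\le J}$ lies in a compact null subset of the torus. But this half-orbit is dense, by Lemma 9 and Kronecker's theorem. The claim follows.

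So $8n$ of these forms are independent. Broken lines with a given finite number of transversal reflections form a manifold of dimension $2n-1$, if we do not require their segments to stay in $\overline\Omega$. Apply Step 1 to these manifolds, with every choice of $8n$ reflections. This is a countable collection, so almost surely all these rays are deflected in $\Gamma_\theta$.

*Step 5: compactness.* Fix a good $\theta$. Being deflected in a given open subset of the wall is an open condition on rays, since a limit of straight arcs is straight. By (R1), a relatively compact open subset of $\Gamma_\theta$ already suffices for all rays. Take $b$ positive on it. ∎

### 3.4. Exact tunnelling

Fix $u_*=u_\theta$ and $b$ from Lemma 11. Choose $T_0$ so that $b$ is supported in $0<t<T_0$. Multiply $b$ by a small constant, so that Lemma 8 applies to $\widetilde Q=Q[b]$. This domain is the cylinder $Q[0]$ enlarged by temporary bumps. Put
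$$\widetilde\omega=\overline{\widetilde Q}\setminus\overline{Q[0]}.$$
We shall place sources in the bumps and later cut them away. Passing through a larger domain in this way goes back to Russell [17].

The set $\widetilde\omega$ satisfies the GCC in $\widetilde Q$ on $(0,T_0)$. Indeed, a ray avoiding it touches the wall only where $b=0$, and there $db=0$. It would be a ray of $Q[0]$ never deflected in $\{b>0\}$.

Moreover, no nonzero wave of $\widetilde Q$ is invisible from $\widetilde\omega$. To see this, we use the argument of [2, 11]. Such a wave vanishes outside $\overline{Q[0]}$ and on $\mathbb R\times\partial\Omega$, and so does its time derivative. Hence $\partial_t$ acts on the finite-dimensional space of invisible waves. A complex eigenvector has the form $e^{\sigma t}\varphi(x)$ in $Q[0]$, where $\Delta\varphi=\sigma^2\varphi$ and $\varphi$ has zero Cauchy data on an open part of $\partial\Omega$. Thus $\varphi=0$.

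Proposition 1 therefore provides smooth controls supported in a fixed compact set $\mathcal K\subset\widetilde\omega$. Let $\widetilde u$ be a smooth extension of $u_*$ to $\mathbb R^{1+n}$.

**Lemma 12.** *For each small $\delta>0$ there are times $t_-<-3L$ and $t_+>T_0+3L$, and a smooth function $w$ on $\widetilde Q$ vanishing on its wall, such that $U=\widetilde u+w$ satisfies*
$$\operatorname{supp}\Box U\subset\widetilde\omega\cap\{s\ge\delta\}, \tag{5}$$
$$\operatorname{supp}U[t_-]\subset\{x_1\le4-L\},\qquad \operatorname{supp}U[t_+]\subset\{x_1\ge L-4\}. \tag{6}$$
*Moreover, $w/\delta\to0$ in $C^\infty$ on $0\le t\le T_0$ as $\delta\to0$.*

*Proof.* The mirror image $\check\phi$ of $\phi$ has coefficients $\pm a_j$. By Kronecker's theorem and the rapid decay of $a_j$, we can choose $t_\pm$ so that
$$(\phi,0)-u_*[t_-]\qquad\text{and}\qquad(\check\phi,0)-u_*[t_+]$$
are as small as we wish in any finite number of Dirichlet spectral Sobolev norms. This approximate transfer is the phenomenon called dynamical tunnelling [5]. Let $w_\pm$ be the waves of $Q[0]$ with these data at $t_\pm$. The spectral norms are conserved, so we can arrange that $w_\pm/\delta\to0$ in $C^\infty$, uniformly in time.

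The function $F=\Box\widetilde u$ vanishes on $\overline{Q[0]}$. Let $F_\delta=\chi(s/\delta)F$, where $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Then $F_\delta=O(\delta^\infty)$ in $C^\infty$ on $\widetilde Q$.

Choose a control $f$ supported in $\mathcal K$ such that the Dirichlet solution of
$$\Box w=f-F_\delta\ \text{ in }\widetilde Q,\qquad w[0]=w_-[0],$$
satisfies $w[T_0]=w_+[T_0]$. The continuity in Proposition 1 gives the estimate on $w$. We have $\Box U=F-F_\delta+f$, which gives (5) for small $\delta$. Finally, $U[t_-]=(\phi,0)$ and $U[t_+]=(\check\phi,0)$. ∎

### 3.5. Adding two corridors

The control region needs room to stay away from the wave during the long time $T=t_+-t_-$. Fix $\delta$ and $U$, and let $\eta>0$ be small.

Near $q_+$ the tube is $\{|x'|<\varrho(x_1)\}$. Replace $\varrho$ by a smooth nonincreasing function $\varrho_\eta\ge\varrho$, equal to $\varrho$ where $\varrho\ge2\eta$ and equal to $\eta$ for $x_1\ge L+3$. Continue this corridor to $x_1=T+2L$ and close it by a cap. Bend its axis as in Section 3.1, now with amplitude $2\eta$, starting from $x_1=L+4$. Do the same on the left.

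This gives $\Omega^\eta\supset\Omega$. Let $Q^\eta[h]$ denote the corresponding moving domains.

**Lemma 13.** *For small $\eta$ there is a smooth function $U^\eta$ on $Q^\eta[b]\cap\{t_-\le t\le t_+\}$ satisfying (5) and (6). On the wall it equals $0$ where $b=0$, including the corridors, and equals $\widetilde u$ where $b>0$. As $\eta\to0$, $U^\eta\to U$ in $C^\infty$ on $\widetilde Q$ away from $q_\pm$.*

*Proof.* We work on the time interval $J=[t_--1,t_++1]$. Fix small balls $B_\pm$ about $q_\pm$, away from the bumps, and cutoffs $\zeta_\pm\in C_c^\infty(B_\pm)$ equal to $1$ near $q_\pm$. Let $\chi_\pm(x_1)$ equal $1$ for $\pm x_1\ge L-2$ and $0$ for $\pm x_1\le L-3$. The outer barriers separate the transition zones
$$S_\pm=\{L-3\le\pm x_1\le L-2\}$$
from both balls.

*Step 1: transfer to the new domain.* Let $\mathcal V$ be the space of smooth functions on $\widetilde Q$ that satisfy (6) and solve the homogeneous Dirichlet problem in $J\times B_\pm$. For $V\in\mathcal V$, solve in $Q^\eta[b]$ the Dirichlet problems
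$$\Box V_\pm=[\Box,\zeta_\pm]V,\qquad V_\pm[t_\mp]=0.$$
We solve backward for $V_-$ and forward for $V_+$. By (6), each source vanishes near its starting time. So $V_\pm$ is smooth, and remains smooth when extended by zero to the other side of $t_\mp$.

Let $\vartheta\in C_c^\infty(\operatorname{int}J)$ equal $1$ on $[t_-,t_+]$, and set
$$\mathcal T_\eta V=(1-\zeta_--\zeta_+)V+\sum_\pm\chi_\pm V_\pm,\qquad \mathcal E_\eta V=\vartheta\sum_\pm[\Box,\chi_\pm]V_\pm .$$
Then $\mathcal T_\eta V$ satisfies (6), and
$$\Box\mathcal T_\eta V=\Box V+\mathcal E_\eta V\qquad\text{for }t_-\le t\le t_+. \tag{7}$$

*Step 2: the error is small and smoothing.* We claim that for every $k$,
$$\|\mathcal E_\eta V\|_{C^k}\le\epsilon_k(\eta)\|V\|_{H^1},\qquad \epsilon_k(\eta)\to0. \tag{8}$$
Let $\eta\to0$, and let $V$ vary in a bounded subset of $H^1$. The energy estimate is uniform in $\eta$, since the moving part of the wall does not depend on $\eta$. So $W_\pm=V_\pm-\zeta_\pm V$, also extended by zero past $t_\mp$, is bounded in $H^1$ on $\widetilde Q$.

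It solves $\Box W_\pm=0$, and vanishes on the wall outside neighbourhoods of the tips that shrink to points. Any weak limit is therefore a wave vanishing for an interval of times, hence zero. Thus $W_\pm\rightharpoonup0$.

Consequently $(1-\zeta_--\zeta_+)W_\pm$ solves the Dirichlet problem in the fixed domain $\widetilde Q$, with a source supported in $J\times(B_-\cup B_+)$ that tends weakly to zero in $L^2$. By (R2) and Lemma 8, the forward or backward solution for any $L^2$ source with such support is smooth on $S_-\cup S_+$. By the closed graph theorem, the solution map is bounded into every $C^k$ there, and hence compact into every $C^k$. Since $W_\pm=V_\pm$ on these zones, (8) follows. The same argument shows that each $\epsilon_k(\eta)$ is finite.

If $V$ stays bounded in $C^\infty$, then $V_\pm$ is also bounded in $C^\infty$ on $\widetilde Q$ away from the tips. To check the uniformity, straighten the bumps by a change of variables equal to the identity away from them, and apply the energy estimate successively to $\partial_t^jV_\pm$. The commutators are supported near the bumps. There, and on any fixed set away from the tips, local elliptic estimates recover the spatial derivatives with constants independent of $\eta$. Together with $W_\pm\rightharpoonup0$, this gives
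$$\mathcal T_\eta V-V=\sum_\pm\chi_\pm W_\pm\longrightarrow0\quad\text{in }C^\infty\text{ away from the tips.} \tag{9}$$

*Step 3: removing the error.* Let $\mathcal S$ be the Fréchet space of smooth functions on $\widetilde Q$ supported in
$$([t_--1,t_+]\times S_-)\ \cup\ ([t_-,t_++1]\times S_+).$$
The operator $\mathcal E_\eta$ takes values in $\mathcal S$.

For $g\in\mathcal S$, we can choose a control $f_g$ supported in $\mathcal K$ so that the Dirichlet problem $\Box(Rg)=g+f_g$ in $\widetilde Q$ has a solution vanishing for $t\notin J$. Indeed, solve forward with source $g$, propagate the final state freely back to $T_0$, and cancel it using Proposition 1. The map $R$ is linear and continuous in $C^\infty$. By finite speed of propagation, $Rg\in\mathcal V$.

For some $k_0$ we have $\|Rg\|_{H^1}\le C\|g\|_{C^{k_0}}$. By (8),
$$\|\mathcal E_\eta Rg\|_{C^k}\le C\epsilon_k(\eta)\|g\|_{C^{k_0}}\qquad\text{for all }k.$$
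Once $C\epsilon_{k_0}(\eta)\le\frac12$, the series
$$g_\eta=-\sum_{j\ge0}(-\mathcal E_\eta R)^j\mathcal E_\eta U$$
converges in $\mathcal S$. Its sum solves $g_\eta+\mathcal E_\eta(U+Rg_\eta)=0$ and tends to zero with $\eta$. By (7) and (9), the function $U^\eta=\mathcal T_\eta(U+Rg_\eta)$ has the required properties. ∎

## 4. Proof of main results

### 4.1. Proof of Proposition 1

This proof does not use Section 3. By the GCC and (R1), there are compact intervals $I_1,\dots,I_m\subset(0,T)$, open balls $O_j$, and cutoffs $\chi_j(x)$ with the following properties:

- $\chi_j=1$ on $O_j$, and $(I_j\times\operatorname{supp}\chi_j)\cap\overline Q\subset\omega$;
- every ray stays in $O_j$ throughout $I_j$ for some $j$.

After shrinking and relabelling the intervals, they are disjoint and in increasing order. Let $\psi_j(t)$ pass smoothly from $0$ to $1$ within $I_j$.

Given $X\in\mathcal H=H^1_0(\Omega_T)\times L^2(\Omega_T)$, let $v_0$ be the wave with $v_0[T]=X$. Let $v_j$ be the Dirichlet solution, vanishing before $I_j$, of
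$$\Box v_j=(1-\chi_j)[\Box,\psi_j]v_{j-1}.$$
Then $y=\sum_j(\psi_jv_{j-1}-v_j)$ solves (1) with control $\sum_j\chi_j[\Box,\psi_j]v_{j-1}$. It goes from $0$ to $X-KX$, where $KX=v_m[T]$.

The function $v_m$ is smooth near $t=T$. Otherwise (R2) would trace a singularity back to a point of $WF_b(v_{m-1})$ with $t\in I_m$ and $x\notin O_m$. Repeating this would give a ray that lies outside $O_j$ at some time of $I_j$, for every $j$. This is impossible.

By the closed graph theorem, $K$ maps $\mathcal H$ continuously to smooth data. So $K$ is compact, and $\operatorname{Ran}(1-K)$ is closed with finite codimension.

For a wave $u$ and a solution of (1) starting from $0$, Green's formula reads
$$\int_{\Omega_T}(y_tu-yu_t)\,dx=\iint_\omega fu\,dx\,dt. \tag{10}$$
Hence invisible waves annihilate $\operatorname{Ran}(1-K)$, and form a finite-dimensional space.

Suppose that this space is zero. By (10), a functional annihilating all states reached by smooth controls corresponds to a wave with data in $L^2\times H^{-1}$ that vanishes in $\omega$. That wave is smooth by (R2) and the GCC, hence zero. So smooth controls compactly supported in $\omega\cap\{0<t<T\}$ reach a dense set.

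Choose a finite-dimensional space of such controls $f_0$ whose final states $Af_0$ span a complement of $\operatorname{Ran}(1-K)$. The map $(X,f_0)\mapsto(1-K)X+Af_0$ is onto $\mathcal H$, and has a bounded linear right inverse. For a target $Y$, the identity $X=Y+KX-Af_0$ shows that $X$ is smooth when $Y$ is, with continuous dependence. The control constructed above then has the required properties. ∎

### 4.2. Proof of the non-controllability theorem

*The wall.* Let $\delta\to0$. For each $\delta$, choose $\eta$ so small that $\eta^2T\le1$ and that $(U^\eta-\widetilde u)/\delta\to0$ in $C^\infty$ near the bumps. We take a nodal surface of $U^\eta$ as the new wall.

In a fixed neighbourhood of $\operatorname{supp}b\times\{s=0\}$, write $\widetilde u=s\,a(t,y,s)$. Since $\partial_\nu u_*\ne0$ on $\operatorname{supp}b$, we have $|a|\ge c>0$ there. Extend $U^\eta-\widetilde u$ across $s=b$ by a fixed continuous extension operator. It vanishes on $s=b$, so it equals $(s-b)e$, with $e/\delta\to0$ in $C^\infty$. The equation $U^\eta=0$ becomes
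$$s=\frac{b\,e}{a+e}.$$
By the implicit function theorem it has a unique small solution $s=h(t,y)$. This solution is smooth and vanishes wherever $b$ does. Moreover, $h/\delta\to0$ in $C^\infty$. For small $\delta$ we have $|h|\le b/2$ and $|h|<\delta$, and Lemma 8 applies to $h$.

Set $Q=Q^\eta[h]$. This domain lies in $Q^\eta[b]$ and misses the support of $\Box U^\eta$, by (5). Hence $u=U^\eta|_Q$ is a smooth wave. It is nonzero, being close to $u_*$ near the bumps.

Translate time so that $[t_-,t_+]$ becomes $[0,T]$. By (6) and finite speed of propagation,
$$u=0\quad\text{on}\quad\{x_1>4-L+t\}\ \cup\ \{x_1<L-4-(T-t)\},\qquad 0\le t\le T. \tag{11}$$

*The control region.* Away from its two far caps, $\overline{\Omega^\eta}$ is foliated by smooth curves running from left to right and tangent to the wall. In the pipes and necks, take the curves on which $(x'-\text{axis})/\text{radius}$ is constant. In each gate, use a fixed diffeomorphism with the cylinder. Transport the curves by the small deformation of Lemma 9.

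The length of any arc of these curves exceeds its increment in $x_1$ by at most $L/10+C$, where $C$ is independent of $L$, $T$ and $\eta$. Indeed, the barriers and necks contribute a constant, the bent pipes less than $L/10$, and the corridors $O(\eta^2T)$.

Also, straight segments in $\overline{\Omega^\eta}$ have length at most a constant $D$ independent of $L$, $T$ and $\eta$. A segment can neither cross a gate nor pass two crests of a bent pipe and the trough between them. We fix $L$ at the outset so large that
$$L/4>2D+3,\qquad L/2>C+5.$$

Let $\Phi_t$ be the flow along this foliation with speed $1-1/T$ in $|x_1|\le T+L$, cut off before the far caps. Near $\overline\Omega$ and near the times when the wall moves, modify the velocity field by a partition of unity so that it follows the wall and keeps norm less than $1$. Put
$$\omega_0=\omega_0^+\cup\omega_0^-,\qquad \omega_0^+=\{x_1>-L/4\},\qquad \omega_0^-=\Phi_T^{-1}(\{x_1<L/4\}).$$

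A trajectory of the unmodified flow starting in $\omega_0^+$ either has entered $\{x_1\ge T+L\}$, where it stays, or satisfies
$$x_1(t)\ge-L/4+t-1-L/10-C.$$
In both cases $x_1(t)>4-L+t$ on $[0,T]$. The wall starts moving only after time $3L$, so this trajectory never meets the modification. Symmetrically, trajectories starting in $\omega_0^-$ satisfy $x_1(t)<L-4-(T-t)$. By (11), $u$ is invisible.

*The rays.* No ray crosses the middle barrier. So each ray satisfies $x_1(0)\ge-1$ or $x_1(T)\le1$. In the first case it is deflected at some time in $(0,D+1)$, at a point with $x_1\ge-D-2$. The flow line through that point starts in $\{x_1\ge-2D-3\}\subset\omega_0^+$. The point therefore belongs to $\omega\cap\Sigma$. The second case is symmetric.

Finally, (10) confines the states reachable from $0$ in (1) to a closed hyperplane. The same holds for (2), because $u$ and its first derivatives vanish on $\omega\cap\Sigma$. The last assertion of the theorem follows because $h\to0$ in $C^\infty$ and $\operatorname{supp}h\subset\operatorname{supp}b$. ∎

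### 4.3. Proof of the controllability theorem

By Proposition 1, it suffices to show that an invisible wave $u$ is zero. We work in $0\le t\le T$.

A curve is *causal* if $|\dot x|\le1$, and *timelike* if its Lipschitz constant is less than $1$. Write $p\ll q$ if $t(q)-t(p)>|x(q)-x(p)|$, and $p\le q$ for the corresponding weak inequality. Since each $\Omega_t$ is convex, convex combinations of causal curves in $\overline Q$ are causal curves in $\overline Q$.

*Step 1: unique continuation in diamonds.* Any two points $p\ll q$ of $Q$ are joined by a smooth timelike curve in $Q$. To see this, follow the flow $\Phi$ backward from $q$ until it meets the future light cone of $p$. By (C), the segment from $p$ to that point lies in $Q$. This gives a causal curve in $Q$. Move it slightly towards the straight segment $[p,q]$ by convex combination, and smooth it.

Call a pair of points $p,p'\in Q$, at times $0$ and $T$, *good* if $u$ vanishes near some timelike curve in $Q$ joining them. We claim that $u$ then vanishes on
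$$\Diamond(p,p')=\{z\in\overline Q:p\ll z\ll p'\}.$$
This is the classical timelike tube argument; compare [3]. Let $c_0$ be the given curve, smoothed, and let $c_1$ be any smooth timelike curve in $Q$ with the same endpoints. Put $c_\sigma=(1-\sigma)c_0+\sigma c_1$.

For small $\rho$, the tubes $|x-c_\sigma(t)|<\rho$ lie in $Q$ and have timelike lateral boundaries, and $u$ vanishes near their ends. The set of $\sigma$ for which $u$ vanishes in the tube contains $0$ and is closed. It is open by Holmgren's theorem. This proves the claim inside $Q$, and continuity gives it on the wall.

It follows that if $(p,p')$ and $(q,q')$ are good and their diamonds meet, then $(p,q')$ and $(q,p')$ are good. One joins the endpoints through a common interior point of the diamonds.

*Step 2: a finite family.* The endpoints of each flow line issued from $\omega_0\cap\Omega_0$ form a good pair. Their diamonds cover $\omega\cap\{0<t<T\}$. By the GCC and (R1), finitely many of them meet all rays.

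Take all good pairs formed from these finitely many endpoints, and let $Z$ be the union of their diamonds. The set $Z$ is relatively open, it meets every ray, and $u=0$ on $Z$.

Let $\mathcal B$ be the set of $z\in\overline Q\setminus Z$ such that, for some pair $(p,p')$ of the family, $z$ lies on the future light cone of $p$ (vertex included) and $z\ll p'$. If a causal curve starts outside $Z$ and later meets $Z$, its first entry point belongs to $\mathcal B$, because the family is finite.

For $z\in\mathcal B$, the segment $[p,z]$ lies in $\overline Q$ by (C). When $z\in\Sigma$, approximate $z$ by points of the cone inside $Q$; this is possible because the cone is transversal to the timelike wall.

This segment also avoids $Z$. If it met $\Diamond(q,q')$, that diamond would meet $\Diamond(p,p')$. Then $(q,p')$ would be good and $q\ll z\ll p'$, giving $z\in Z$. Passing to limits, we conclude that every point of $\overline{\mathcal B}$ is joined to $\{t=0\}$ by a light-like segment in $\overline Q\setminus Z$.

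*Step 3: a ray that avoids $Z$.* We use the following observation. Let $c_0,c_1$ be causal curves ending at time $T$, which either both start at time $0$ or both start at the same point outside $Z$. Suppose that $c_0$ avoids $Z$ and $c_1$ meets it. The set of $\sigma$ for which $c_\sigma=(1-\sigma)c_0+\sigma c_1$ meets $Z$ is open in $[0,1]$. At a boundary point of this set, $c_\sigma$ avoids $Z$ and contains a limit of first entry points of nearby $c_{\sigma'}$. That limit lies in $\overline{\mathcal B}$.

Let $\mathcal A$ be the compact set of points of $\overline{\mathcal B}$ from which some causal curve reaches time $T$ within $\overline Q\setminus Z$. Suppose that $u\ne0$.

By finite speed of propagation, each point $(t,x)$ of $\operatorname{supp}u$ has, at every earlier time $t'$, a point of the support within distance $t-t'$ of $x$. Taking limits of polygons, we find a causal curve in $\operatorname{supp}u$ from time $0$ to time $T$. It avoids $Z$. Comparing it with any ray, the observation shows that $\mathcal A\neq\emptyset$.

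Choose $z\in\mathcal A$ with the latest time, and a causal curve $c_0$ from $z$ avoiding $Z$. Extend the light-like segment ending at $z$ to a ray. This ray must meet $Z$ after $z$. Apply the observation to $c_0$ and this part of the ray. The limit of entry points $z_k$ that it provides belongs to $\mathcal A$, so by maximality it equals $z$.

Along a subsequence, the points $z_k\in\mathcal B$ correspond to a single pair $(p,p')$. Then $z$ lies on the light cone of $p$, and $z\le z_k\ll p'$. For a short time after $z$, the points of $c_0$ therefore satisfy $p\le c_0(t)\ll p'$. They avoid $Z$, so they lie in $\mathcal B$, and hence in $\mathcal A$. This contradicts the choice of $z$. Thus $u=0$. ∎

## 5. Further remarks and open questions

- In Theorem 2 the control region has two components. For system (1) it can be made connected. Join the two far ends of the tube by a pipe at rest, add this pipe to $\omega$, and extend $u$ by zero. A ray avoiding the new control region would be a ray of the old domain avoiding $\omega$, so the GCC persists. The domain is then a ring.

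- Our control region moves at nearly the speed of the waves. We do not know whether the GCC suffices for every smooth moving domain when the control region is a fixed subset of $\mathbb R^n$ contained in every $\overline\Omega_t$.

- Theorem 4 concerns distributed controls and smooth motions. Its analogue for (2) in dimension $n\ge2$, and its extension to the $C^1$ curves considered in [14], are not treated here.
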